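\documentclass[12pt]{amsart}

\usepackage{amsmath,amsthm,amssymb}

\newcommand\CC{{\mathbb C}}
\newcommand\DD{{\mathbb D}}
\newcommand\RR{{\mathbb R}}
\newcommand\QQ{{\mathbb Q}}
\newcommand\TT{{\mathbb T}}
\newcommand\GN{{\mathcal N}}
\newcommand\Sph{\widehat{\mathbb C}}
\DeclareMathOperator{\re}{Re}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\begin{document}

\title{Phase retrieval on two circles by reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chalendar and Partington proved that a holomorphic function on the unit disc is determined, up to a unimodular constant, by its modulus on two distinct circles in the disc, unless the circles cross at a rational multiple of $\pi$. Their proof treats five configurations separately and draws on factorization in Hardy spaces. We give one short argument for all five, using the identity theorem and the trace of a $2\times2$ matrix. It needs the modulus only on an infinite subset of each circle, and every exceptional pair of circles has a polynomial counterexample. We also prove, without factorization, the companion results for the Nevanlinna class in which one circle is the unit circle.
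\end{abstract}

\maketitle

\section{Background}

This note concerns the following uniqueness question: {\em if $f$ and $g$ are holomorphic on the open unit disc $\DD$ and $|f|=|g|$ on two circles, must $f=cg$ for some $c$ in the unit circle $\TT$?}

For lines in place of circles, Jaming \cite{jaming} obtained uniqueness for entire functions of finite order when the lines meet at an irrational multiple of $\pi$. Mallat and Waldspurger \cite[Thm.~2.1]{MW} obtained it in the Hardy space $H^2$ of a half-plane, using the boundary and one parallel line.

The circles $\TT$ and $r\TT$, with $0<r<1$, were considered by Pohl, Li and Boche \cite{PLB} for $H^1$ functions without a singular inner factor. Perez \cite{perez} extended their theorem to the Nevanlinna class, and also proved a local form of Jaming's theorem.

Chalendar and Partington \cite[Thm.~2.16]{CP} then settled the question for two arbitrary circles in $\DD$. Theirs is the only proof that we know of, and it has five cases. Nested circles are reduced to the theorem of Perez. Internally tangent circles are reduced to a half-plane theorem, which rests on inner--outer factorization, the boundary behaviour of the factors and the Blaschke condition. The two external cases use finite Blaschke products and the positions of their zeros and poles. Crossing circles are handled by a local argument about angles.

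Our proof has no cases and uses no Hardy space theory. The quotient $f/g$ is rational and is invariant under the product of the reflections in the two circles. Unless $f/g$ is constant, this product has finite order. The equation for its trace is then the cosine rule for two circles crossing at a rational multiple of $\pi$.

The ingredients have precedents. The rationality of $f/g$ is obtained from Blaschke products in \cite{perez} and \cite[Thm.~2.12]{CP}, and Ng and Yao \cite{NY} prove related rationality theorems by Schwarz reflection. Two reflections are composed in order to track zeros and poles in \cite{jaming,MW,CP} and in \cite[Lem.~3.1]{perez}; this lemma of Perez, on concentric circles, is the closest to our argument. Liehr \cite[Lem.~2.2]{liehr} also composes reflections in parallel lines to show that the logarithm of a zero-free entire quotient is periodic. The trace that we compute is, up to sign, twice the classical inversive product of the circles (see \cite[Ch.~3]{beardon}). The simplification comes from using all the fibres of $f/g$, rather than just its zeros and poles, and from letting the trace determine the configuration.

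The two-circle theorem is proved in full in Subsections \ref{sec:one} and \ref{sec:two}. The last two subsections, on which it does not depend, apply reflection to the results of \cite{CP} on boundary values and on line segments.

\section{Results}

\subsection{One circle}\label{sec:one}

In each uniqueness statement below, $|f|=|g|$ on a set with a limit point in the domain. So if one of $f,g$ vanishes identically then both do, and there is nothing to prove. Otherwise we write
\[
h=f/g,
\]
and regard $h$ as a holomorphic map into the Riemann sphere $\Sph$. We have $|h|=1$ wherever $|f|=|g|$, except perhaps at the zeros of $g$, and discarding these does not affect limit points in the domain. It is therefore enough to show that $h$ is constant.

Let $\sigma_C$ denote reflection in a circle or line $C$. It is an antiholomorphic involution of $\Sph$ that fixes each point of $C$; for the circle $|z-a|=r$ it is $\sigma_C(z)=a+r^2/(\bar z-\bar a)$. Put $j(w)=\sigma_\TT(w)=1/\bar w$.

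We use Schwarz reflection in the following form. Let $h$ be meromorphic on a connected open set $\Omega\subset\Sph$ with $\sigma_C(\Omega)=\Omega$, and let $|h|=1$ on a subset of $C$ with a limit point in $\Omega$. Then
\begin{equation}\label{eq:refl}
h=j\circ h\circ\sigma_C \qquad\text{on }\Omega.
\end{equation}
Indeed, both sides are meromorphic on $\Omega$ and they agree on that subset, so the identity theorem applies.

\begin{lem}\label{lem:rational}
If $h$ is meromorphic on $\DD$ and $|h|=1$ at infinitely many points of a circle $C\subset\DD$, then $h$ is rational.
\end{lem}

\begin{proof}
Let $U\subset\DD$ be an open disc concentric with $C$ and slightly larger. Then \eqref{eq:refl} holds on the annulus $U\cap\sigma_C(U)$. Its left side is meromorphic on $U$, its right side is meromorphic on $\sigma_C(U)$, and these two sets cover $\Sph$. So $h|_U$ extends to a meromorphic function on $\Sph$, that is, to a rational function. This agrees with $h$ on $\DD$ by the identity theorem.
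\end{proof}

\subsection{Two circles in the disc}\label{sec:two}

We say that two circles {\em cross} if they have exactly two common points. Their tangents there make an angle $\theta\in(0,\pi/2]$. Here is the theorem of Chalendar and Partington, in a form that includes its sequential version.

\begin{thm}\label{thm:main}
Let $C_1$ and $C_2$ be distinct circles contained in $\DD$.
\begin{enumerate}
\item[(a)] Suppose that they are disjoint, or tangent, or cross at an angle $\theta\notin\pi\QQ$. If $f,g$ are holomorphic on $\DD$ and $|f|=|g|$ at infinitely many points of each circle, then $f=cg$ for some $c\in\TT$.
\item[(b)] If they cross at an angle $\theta\in\pi\QQ$, then there are linearly independent polynomials $f,g$ with $|f|=|g|$ on $C_1\cup C_2$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) By Lemma \ref{lem:rational}, $h=f/g$ is rational. Suppose that it has degree $n\ge1$. The identity \eqref{eq:refl} holds on $\Sph$ for both circles, so the M\"obius map $\tau=\sigma_{C_2}\circ\sigma_{C_1}$ satisfies
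\[
h\circ\tau=j\circ h\circ\sigma_{C_1}=h.
\]
Thus $\tau$ permutes each fibre of $h$. A fibre has at most $n$ points, so the iterate $\tau^{n!}$ is the identity.

Let the radii of $C_1,C_2$ be $r_1,r_2$. After a rigid motion of the plane, their centres are $0$ and $d\ge0$. Then $\tau(z)=d+r_2^2z/(r_1^2-dz)$, which has the matrix
\[
M=\frac1{r_1r_2}
\begin{pmatrix} r_2^2-d^2 & dr_1^2\\ -d & r_1^2\end{pmatrix},
\qquad \det M=1.
\]
Since $M^{n!}=\pm I$, the matrix $M$ is diagonalizable and its eigenvalues are roots of unity. It is not scalar, as that would force $d=0$ and $r_1=r_2$. Its eigenvalues are therefore $e^{\pm i\varphi}$ with $\varphi\in(0,\pi)\cap\pi\QQ$, and taking the trace gives
\[
d^2=r_1^2+r_2^2-2r_1r_2\cos\varphi .
\]
Hence $|r_1-r_2|<d<r_1+r_2$, so the circles cross. By the cosine rule, their radii at a common point make the angle $\varphi$. So $\theta$ is $\varphi$ or $\pi-\varphi$, contrary to the hypothesis. Thus $h$ is constant.

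(b) Let $\theta=p\pi/q$ with $p,q$ positive integers, and let $C_1\cap C_2=\{a,b\}$. For a suitable $\lambda\in\TT$, the map $w=\lambda(z-a)/(z-b)$ sends $C_1$ to the real line and $C_2$ to one of the lines $e^{\pm i\theta}\RR$. On both lines $w^q$ is real, so $|w^q+i|=|w^q-i|$. It follows that
\[
f(z)=\lambda^q(z-a)^q+i(z-b)^q,\qquad
g(z)=\lambda^q(z-a)^q-i(z-b)^q
\]
have the same modulus on $C_1\cup C_2$. They are linearly independent, since $f/g$ equals $-1$ at $a$ and $1$ at $b$.
\end{proof}

The construction in (b) follows the one given for a right angle in \cite{CP}.

\subsection{Parallel lines and the unit circle}

Let $\Omega$ be $\DD$ or the right half-plane $\CC_+$. The Nevanlinna class $\GN(\Omega)$ is the set of holomorphic functions on $\Omega$ of the form $u/v$, with $u,v$ bounded and holomorphic; it contains $H^1(\Omega)$. We need two classical facts about a bounded holomorphic function $u\not\equiv0$ on $\Omega$ (see \cite[Chs.~2 and 11]{duren}). First, $u$ has nonzero nontangential limits almost everywhere on the boundary. Second, when $\Omega=\CC_+$, its zeros $s_n$ satisfy the Blaschke condition
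\[
\sum_n\frac{\re s_n}{1+|s_n|^2}<\infty .
\]

The next result contains \cite[Thm.~2.1]{MW} and \cite[Thm.~2.13]{CP}. The proofs there also use the Blaschke condition along an arithmetic progression, but reach it by factorizing $f$ and $g$. We reach it by reflecting the boundary line into the interior.

\begin{thm}\label{thm:lines}
Let $f,g\in\GN(\CC_+)$. If $|f|=|g|$ almost everywhere on $i\RR$ and on a subset of $1+i\RR$ with a finite limit point, then $f=cg$ for some $c\in\TT$.
\end{thm}

\begin{proof}
By \eqref{eq:refl} for the line $1+i\RR$,
\[
h(s)=j(h(2-\bar s))\qquad(0<\re s<2).
\]
Put $s=x+iy$ and let $x\downarrow0$. For almost every $y$ we have $|h(s)|\to1$, and hence $|h(2+iy)|=1$. So \eqref{eq:refl} also holds for the line $2+i\RR$, on the strip $0<\re s<4$. This gives
\[
h(s+2)=j(h(2-\bar s))=h(s)\qquad(0<\re s<2),
\]
and then $h(s+2)=h(s)$ on all of $\CC_+$ by the identity theorem.

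Write $h=u/v$ with $u,v$ bounded and holomorphic, and choose $t>0$ such that $c=h(t)$ is finite. The bounded function $u-cv$ vanishes at $t,t+2,t+4,\dots$. These points violate the Blaschke condition, so $u=cv$.
\end{proof}

\begin{cor}\label{cor:boundary}
Let $f,g\in\GN(\DD)$ and let $C\ne\TT$ be a circle in $\overline\DD$. If $|f|=|g|$ almost everywhere on $\TT$ and on a subset of $C\cap\DD$ with a limit point in $\DD$, then $f=cg$ for some $c\in\TT$.
\end{cor}

\begin{proof}
If $C$ touches $\TT$, take a M\"obius map of $\DD$ onto $\CC_+$ sending the point of contact to $\infty$. After a dilation it sends $C$ to $1+i\RR$, and Theorem \ref{thm:lines} applies.

If $C\subset\DD$, then Lemma \ref{lem:rational} gives $h=P/Q$ with $P,Q$ polynomials, and $|P|=|Q|$ at infinitely many points of each of $\TT$ and $C$. Apply Theorem \ref{thm:main}(a) to $P(2z)$ and $Q(2z)$ on the disjoint circles $\frac12\TT$ and $\frac12C$.
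\end{proof}

\begin{ex}
An arbitrary infinite subset of $1+i\RR$ does not suffice in Theorem \ref{thm:lines}. The functions
\[
f(s)=\frac{e^{-s}-e^{-1}}{1-e^{-1-s}}\qquad\text{and}\qquad g=f^2
\]
are bounded on $\CC_+$, unimodular on $i\RR$, and zero at $1+2\pi in$ for every integer $n$. So the sequence on a tangent circle in \cite[Rem.~2.15]{CP} needs some restriction, such as the one in Corollary \ref{cor:boundary}.
\end{ex}

\subsection{Intersecting lines}

For completeness, we note that \eqref{eq:refl} also yields the theorem of Perez on segments, in the sequential form of \cite[Cor.~2.5]{CP}. The use of an irrational rotation goes back to \cite{jaming}.

\begin{thm}
Let $L_1,L_2\subset\DD$ be segments meeting at a point $a$ at an angle $\theta\notin\pi\QQ$. If $f,g$ are holomorphic on $\DD$ and $|f|=|g|$ on subsets of $L_1$ and of $L_2$ that each have $a$ as a limit point, then $f=cg$ for some $c\in\TT$.
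\end{thm}

\begin{proof}
On a small disc centred at $a$, the identity \eqref{eq:refl} holds for both lines. So $h$ is invariant there under the product of the two reflections, which is a rotation about $a$ through $\pm2\theta$. This rotation has infinite order, so $h$ takes some value infinitely often on a small circle centred at $a$. By the identity theorem, $h$ is constant.
\end{proof}

\end{document}
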